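# An O(log k)-approximation algorithm for facility location with a common subadditive cost function of k demand attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider metric facility location problems in which every demand point has a vector of $k$ non-negative attributes, such as seasonal rates or moments of job sizes, and is served by a single facility. A facility at location $i$ with total demand vector $x$ costs $f_i+c_iV(x)$. Here $V$ is a non-decreasing subadditive function, common to all locations and given by a value oracle. For every fixed $k\ge2$ we give a deterministic polynomial time $O(\log k)$-approximation algorithm, whose guarantee depends neither on $V$ nor on the number of demand points. For large $k$ this is better than the integrality gap of the configuration LP, which we show to be $\Omega(\log^2k/\log\log k)$. We also show that for every large $k$ there is a function $V$ for which approximation within a factor $\Omega(\log\log k)$ is NP-hard.

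*MSC:* 68W25; 90B80; 90B06

*Keywords:* Approximation algorithms; Subadditive functions; Stochastic facility location; Resource pooling; Valid inequalities

## 1. Introduction

Facility location models balance the cost of running facilities against the cost of reaching them. When demand is random, much of the running cost is spent on servers or safety stock, and these resources are used more efficiently when demand is pooled.

Gabor and van Ommeren [8] modelled pooling by subadditive facility costs and gave a $2(1+\varepsilon)$-approximation algorithm. In their examples requests form Poisson streams, so the demand at a facility is described by one number, its rate. Their first two examples have costs of the form $f_i+c_iV(\text{rate})$. The function $V$ is determined by the service requirement, while the fixed cost $f_i$ and the price $c_i$ of the resource depend on the location.

One number no longer suffices if rates vary over the day, if jobs differ in size, or if demands are correlated. The resource requirement then depends on several additive attributes of the demand. In this paper we ask whether a constant performance guarantee survives, and how it depends on the number $k$ of attributes. We show that for every fixed $k$ and every non-decreasing subadditive $V$ it does survive, and that it can be taken to be $O(\log k)$.

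A *$\rho$-approximation algorithm* runs in polynomial time and returns a solution of cost at most $\rho$ times the optimum. Throughout, $n$ is the number of demand points and transportation distances form a metric.

For the uncapacitated problem, the lower bound of $1.463\ldots$ of Guha and Khuller [10] has recently been matched up to an arbitrary $\varepsilon$, see [11]. Concave costs of a scalar demand reduce to the uncapacitated problem [15]. Constant guarantees are also known for two particular inventory models [13] and for service installation costs that satisfy an ordering condition [20]. Ravi and Sinha [18] obtained a logarithmic guarantee in the number of commodities for a multicommodity problem. There each demand is for one commodity, and the cost of a facility depends only on the set of commodities it offers.

For costs that are submodular in the set of demand points served, Svitkina and Tardos [22] gave an $O(\log n)$-approximation algorithm. Abbasi et al. [1] improved this to $O(\log\log n)$ for a common submodular function, also with additive or multiplicative weights at the locations. Elmachtoub, Natura and Neuwohner [6] proved that this is optimal in the value oracle model. Our costs need not be submodular. For them, with $k$ fixed, the greedy set cover algorithm gives $O(\log n)$, and we know of no better published guarantee.

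Our algorithm follows the plan of [1] in first sampling from a linear relaxation and then repairing the result. The repair in [1] uses submodularity and a tree embedding, and its loss grows with $n$. We instead construct a *reserve solution* with two kinds of cost. Its fixed cost is $O(\log k)$ times the value of the relaxation. Its remaining cost is larger by a polynomial in $k$, but is paid only for the demand points that the sampling misses. The construction uses filtering and clustering [21], ball growing [4], and a primal-dual step known from priority facility location [12,16,20]. The new ingredients are a *target vector* for each demand point and a family of valid inequalities on these vectors. We add the inequalities by the round-or-cut method [2,5].

Section 2 defines the problem and gives three examples. Section 3 presents the algorithm. Section 4 shows that the configuration LP alone cannot give the same guarantee, and that the guarantee must grow with $k$. Section 5 lists what remains open.

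## 2. The facility location problem with vector demands

A set $D$ of $n$ demand points and a set $F$ of locations lie in a space with metric $d$. Distinct objects may be at distance zero. Demand point $j$ has a transportation weight $w_j>0$ and a non-zero demand vector $r_j\in\mathbb Q_+^k$, where $k\ge2$. No relation between $w_j$ and $r_j$ is assumed. We write $r(S)=\sum_{j\in S}r_j$. Inequalities and maxima of vectors are taken coordinatewise.

The resource function $V:\mathbb R_+^k\to\mathbb Q_+$ satisfies $V(0)=0$, $V(x)>0$ for $x\neq0$, and

$$V(x)\le V(x+x')\le V(x)+V(x')\qquad(x,x'\in\mathbb R^k_+).$$

It is given by an oracle that returns values of polynomial length. Location $i$ has a fixed cost $f_i\ge0$ and a price $c_i>0$. A solution partitions $D$ into sets $S_i$, $i\in F$, and costs

$$\sum_{i:\,S_i\ne\emptyset}\Big(f_i+c_iV(r(S_i))+\sum_{j\in S_i}w_j\,d(i,j)\Big).$$

We use two properties of $V$ repeatedly.

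**Lemma 1.** (a) *If $x\le\theta u$ with $\theta\ge0$, then $V(x)\le\lceil\theta\rceil V(u)$.*

(b) *Let $(q_j)_{j\in C}$ be a finite non-empty family of vectors in $\mathbb R_+^k$, and let $q_C=\max_{j\in C}q_j$. There is a set $J\subseteq C$ with $|J|\le k$ and $\max_{j\in J}q_j=q_C$. Moreover, $V(q_C)\le k\max_{j\in C}V(q_j)$.*

**Proof.** Part (a) follows from monotonicity and subadditivity. For (b), choose one maximizer for each coordinate and note that $q_C\le\sum_{j\in J}q_j$. □

**Remark 2.** It matters that $V$ is common to all locations. Otherwise four attributes already encode the covering of $n$ integer points in the plane by given axis-parallel rectangles. Let $H=4n$ and let all distances be zero. Give the rectangle $[a,b]\times[a',b']$ the cost $1+H^ax_1+H^{-b}x_2+H^{a'}x_3+H^{-b'}x_4$, and give the point $(s,s')$ the vector $H^{-1}(H^{-s},H^{s},H^{-s'},H^{s'})$. A point then adds at most $1/n$ to the cost of a rectangle that contains it, and at least $1$ to any other. The natural relaxation of this covering problem has unbounded integrality gap [17].

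We now give three examples. In the last two we round $V$ up to a multiple of a fixed unit, which preserves monotonicity and subadditivity.

### 2.1. Facilities with time-dependent Poisson demand

Divide the day into $k$ periods, and let $r_{jt}$ be the request rate of point $j$ in period $t$. Let $N_\tau(\lambda)$ be the number of exponential servers needed to meet a bound $\tau$ on the expected stationary waiting time at rate $\lambda$, with $N_\tau(0)=0$. This function is non-decreasing and subadditive [8, Section 2.3]. If the bound is imposed in every period and servers are installed for the whole day, then

$$V(x)=\max_t N_\tau(x_t).$$

Pooling now also pays when demand points peak at different times. Similarly, a sum of $k$ copies of the order-up-to function of [8, Section 2.2] describes a facility that stocks $k$ products.

### 2.2. Facilities with jobs of different sizes

Point $j$ generates jobs in a Poisson stream of rate $w_j$, with independent sizes distributed as $X_j$. Put $r_j=(w_jE X_j,\;w_jE X_j^2)$. A facility operates one first come first served server and pays for its speed $s$. With total vector $x$, the Pollaczek–Khinchine formula gives the expected waiting time $x_2/(2s(s-x_1))$. The least speed for which this is at most $\tau$ is

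$$V(x)=\tfrac12\Big(x_1+\sqrt{x_1^2+2x_2/\tau}\Big).$$

This function is non-decreasing, and squaring shows that its square root term is subadditive.

### 2.3. Facilities with correlated demand

Suppose the demand of point $j$ is a constant plus $\sum_{t<k}\beta_{jt}\xi_t+\sigma_j\eta_j$. Here $\beta_{jt}\ge0$, and all $\xi_t$ and $\eta_j$ are independent standard normal variables. Put $r_j=(\beta_{j1},\dots,\beta_{j,k-1},\sigma_j^2)$. The safety stock is proportional to the standard deviation of the pooled demand,

$$V(x)=\sqrt{x_1^2+\dots+x_{k-1}^2+x_k}.$$

This function is non-decreasing and subadditive, but $S\mapsto V(r(S))$ is in general not submodular. Exact methods for location models with correlated demand are given in [3].

## 3. The approximation algorithm

We first round every price $c_i$ up to a power of two, which at most doubles the optimum. In this section $\mathrm{OPT}$ is the optimum for the rounded prices. We fix

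$$\kappa=8k,\qquad M=\lceil2\log_2k\rceil,\qquad \gamma=\lceil6\ln k\rceil+6.$$

### 3.1. A linear relaxation

Let $r_{\min}$ be the smallest positive entry of any $r_j$, and let $r_{\max}$ be the largest entry of $r(D)$. Let $\mathcal U$ consist of the non-zero vectors whose coordinates are zero or powers of two in $[r_{\min},2r_{\max}]$. For fixed $k$ this set has polynomial size. For each non-empty $S\subseteq D$ there is a $u\in\mathcal U$ with $r(S)\le u\le2r(S)$.

A *facility* is a pair $p=(i,u)\in F\times\mathcal U$. We write $f_p=f_i$, $c_p=c_i$, $d_{pj}=d(i,j)$, $u_p=u$ and $\lambda_p=V(u)$.

Call $S\subseteq D$ *admissible* for $u$ if $r_j\le u$ for all $j\in S$, and

$$\sum_{j\in S}\lfloor nr_{jt}/u_t\rfloor\le n\quad\text{for every $t$ with $u_t>0$.}$$

Every set with $r(S)\le u$ is admissible, and every admissible set has $r(S)\le2u$. Let $K(u)$ be the convex hull of the indicator vectors of the admissible sets. Our relaxation (P) is to minimize

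$$Z=\sum_p(f_p+c_p\lambda_p)y_p+\sum_{p,j}w_jd_{pj}x_{pj}$$

subject to

$$\sum_px_{pj}=1\quad(j\in D),\qquad z_i:=\sum_{p\text{ at }i}y_p\le1\quad(i\in F),$$

$$y_p\ge0,\qquad (x_{pj})_{j\in D}\in y_pK(u_p)\quad\text{for all }p.$$

The admissible sets correspond to the paths of a layered network, whose nodes record a demand point and a vector of partial sums in $\{0,\dots,n\}^k$. The last constraint can therefore be written with polynomially many flow variables. When $y_p>0$, a path decomposition expresses $(x_{pj}/y_p)_j$ as a convex combination of polynomially many admissible sets. The constraint also implies that $x_{pj}=0$ unless $r_j\le u_p$, and that

$$x_{pj}\le y_p,\qquad\sum_jx_{pj}r_j\le2y_pu_p.\tag{1}$$

An *integer point* of (P) is a feasible point with $x$ and $y$ in $\{0,1\}$. Rounding up the demand vectors of an optimal solution gives an integer point with $Z\le2\,\mathrm{OPT}$, by Lemma 1(a).

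Given a feasible point, a *sampling round* does the following, independently at each location. It chooses at most one facility, taking $p$ with probability $y_p$. It then draws an admissible set from the convex combination for $p$ and serves this set at that location.

**Lemma 3.** *The sets drawn in a sampling round have expected total cost at most $2Z$. Each demand point lies in none of them with probability at most $1/e$.*

**Proof.** A set drawn for $p$ needs at most $2\lambda_p$ units of resource, and $j$ is served by $p$ with probability $x_{pj}$. This gives the first claim. The probability that $j$ is missed is $\prod_i(1-\sum_{p\text{ at }i}x_{pj})\le1/e$. □

### 3.2. Price thresholds and target vectors

Fix a feasible point $(x,y)$ of (P) with value $Z$. If $r_j\le u_p$, let $N_{pj}\ge1$ be the largest power of two such that $N_{pj}r_j\le u_p$. Define

$$a_j=\sum_px_{pj}d_{pj},\qquad\pi_j=\sum_px_{pj}\frac{c_p\lambda_p}{N_{pj}}.$$

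Thus $a_j$ is the average distance travelled by $j$, and $\pi_j$ is a share of the resource cost attributed to $j$. Let $G_j$ be the set of facilities $p$ with

$$r_j\le u_p,\qquad d_{pj}\le\kappa a_j,\qquad c_p\lambda_p/N_{pj}\le\kappa\pi_j.$$

Markov's inequality gives

$$\sum_{p\notin G_j}x_{pj}\le\frac2\kappa=\frac1{4k}.\tag{2}$$

Put $\rho_j=\kappa a_j$ and $B_j^m=\{i\in F:d(i,j)\le5^m\rho_j\}$ for $0\le m\le M$. The facilities in $G_j$ are located in $B_j^0$.

The *price threshold* $\hat c_j$ is the least $c$ such that the locations in $B_j^M$ with price at most $c$ have total $z$-value at least $1/4$. It exists by (1) and (2), it is a power of two, and

$$\sum_{i\in B_j^M:\;c_i<\hat c_j}z_i<\frac14.\tag{3}$$

Let $N_j\ge1$ be the least power of two with

$$\hat c_jV(N_jr_j)\le\kappa\pi_jN_j.\tag{4}$$

The *target vector* of $j$ is $q_j=N_jr_j$. It is the smallest such batch of copies of $j$ whose cost per copy is comparable with $\pi_j$.

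**Lemma 4.** (a) $\sum_j\pi_j\le4kZ$.

(b) *The facilities $p\in G_j$ with $c_p\ge\hat c_j$ have total $x_{pj}$-value at least $1/2$.*

(c) *The number $N_j$ exists, and every $p\in G_j$ with $c_p\ge\hat c_j$ satisfies $u_p\ge q_j$.*

(d) *One can find in polynomial time a set $O\subseteq F$ with $\sum_{i\in O}f_i\le4\sum_if_iz_i$, and for each $j$ a location $o(j)\in O$ with $c_{o(j)}\le\hat c_j$ and $d(o(j),j)\le3\cdot5^M\rho_j$.*

**Proof.** (a) By the maximality of $N_{pj}$, we have $1/N_{pj}\le2\sum_{t:u_{pt}>0}r_{jt}/u_{pt}$. Hence (1) gives $\sum_jx_{pj}/N_{pj}\le4ky_p$. Multiply by $c_p\lambda_p$ and sum over $p$.

(b) By (1)–(3), the value is at least $1-\frac1{4k}-\frac14\geq\frac12$.

(c) For such a facility, $\hat c_jV(N_{pj}r_j)\le c_p\lambda_p\le\kappa\pi_jN_{pj}$. So $N_{pj}$ satisfies (4). Since such a facility exists by (b), so does $N_j$. Moreover $N_j\le N_{pj}$, which gives $q_j\le u_p$.

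(d) Apply Lemma 10 in the Appendix, with radii $5^M\rho_j$, thresholds $\hat c_j$ and the fractional solution $4z$. □

### 3.3. The reserve solution

We partition the demand points first into groups, then into phases, and finally into clusters.

**Groups.** For a power of two $c$ and an integer power $\Lambda$ of $k$, the group $(c,\Lambda)$ consists of the points $j$ with $\hat c_j=c$ and $\Lambda\le V(q_j)<k\Lambda$. Negative exponents are allowed. By Lemma 1(b), every non-empty subset $C$ of this group satisfies

$$V(q_C)\le k^2\Lambda,\qquad\text{where }q_C=\max_{j\in C}q_j.\tag{5}$$

For this group define

$$g_p=\begin{cases}\min\{\lambda_p,k^2\Lambda\}&\text{if }c_p\ge c\text{ and }\lambda_p\ge\Lambda,\\0&\text{otherwise,}\end{cases}\qquad\omega(B)=\sum_{p\text{ located in }B}g_py_p\quad(B\subseteq F).$$

Both $g_p$ and $\omega$ depend on the group. By (1) and Lemma 4(b),(c), every member $j$ of the group has $\omega(B_j^0)\ge\Lambda/2$.

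**Phases.** The phase of $j$ is the least $m\in\{0,\dots,M-1\}$ with $\omega(B_j^{m+1})<2^m\Lambda$. If there is no such $m$, the phase is $M$. A point $j$ of phase $m$ therefore satisfies

$$\omega(B_j^m)\ge2^{m-1}\Lambda,\qquad\text{and}\qquad\omega(B_j^{m+1})<2^m\Lambda\ \text{ if }m<M.\tag{6}$$

**Clusters.** Consider the points of one group and one phase $m$. Repeatedly choose a remaining point $j$ with the least $\rho_j$ as a *centre*. Remove as one cluster all remaining points $j'$ for which $B_{j'}^m$ meets $B_j^m$. The balls $B^m_j$ of these centres are pairwise disjoint. Every member $j'$ of the cluster with centre $j$ has $\rho_j\le\rho_{j'}$ and

$$d(j,j')\le2\cdot5^m\rho_{j'}.\tag{7}$$

We intend to install the resource $V(q_C)$ for cluster $C$ at the location $o(j)$ of its centre. In phase $M$, the ball of the centre has enough weight to pay for this. In the other phases we need an additional inequality.

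Let $C$ be a cluster of group $(c,\Lambda)$ and phase $m<M$. Let $j^*$ be a member with the largest radius $\rho_{j^*}$, and put $B=B_{j^*}^{m+1}$. By (7), any two members are at distance at most $4\cdot5^m\rho_{j^*}$. Hence

$$B_{j'}^0\subseteq B\subseteq B_{j^*}^M\qquad(j'\in C).\tag{8}$$

Choose $J\subseteq C$ as in Lemma 1(b). The *cluster inequality* of $C$ is

$$\sum_{p\text{ located in }B}g_py'_p\;\ge\;V(q_C)\Big(1-\sum_{i\in B:\,c_i<c}z'_i-\sum_{j\in J}\sum_{p\notin G_j}x'_{pj}\Big).\tag{9}$$

It is a linear inequality in the variables $(x',y',z')$ of (P). All other quantities in it are constants computed from the fixed point $(x,y)$.

**Lemma 5.** *Every integer point of* (P) *satisfies* (9).

**Proof.** At an integer point the expression in parentheses is an integer that is at most $1$. We may assume that it equals $1$. Then no location in $B$ with price below $c$ is used, and each $j\in J$ is served by a facility $p(j)\in G_j$.

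By (8), $p(j)$ is located in $B$, so its price is at least $c=\hat c_j$. Lemma 4(c) gives $u_{p(j)}\ge q_j$, and therefore $\lambda_{p(j)}\ge\Lambda$.

Let $P$ be the set of distinct facilities $p(j)$, $j\in J$. Then $\sum_{p\in P}u_p\ge q_C$, so $\sum_{p\in P}\lambda_p\ge V(q_C)$. By (5), this inequality remains true when every $\lambda_p$ is truncated at $k^2\Lambda$. Thus $\sum_{p\in P}g_p\ge V(q_C)$. □

The *reserve location* of a demand point is $o(j)$, where $j$ is the centre of its cluster. Define

$$b_j=k^2\kappa\pi_j+5^{M+1}\kappa w_ja_j.$$

**Lemma 6.** *Suppose that $(x,y)$ satisfies all of its own cluster inequalities. Then, for every $T\subseteq D$, serving the points of $T$ at their reserve locations costs at most*

$$32(M+1)Z+\sum_{j\in T}b_j.$$

*Moreover, $\sum_{j\in D}b_j\le232k^6Z$.*

**Proof.** Let $C$ be a cluster of group $(c,\Lambda)$ and phase $m$, with centre $j$. We first show that

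$$V(q_C)\le4\,\omega(B_j^m).\tag{10}$$

If $m=M$, then (5) and (6) give $V(q_C)\le2^M\Lambda\le2\omega(B_j^M)$.

Suppose that $m<M$, and evaluate (9) at $(x,y)$. The first sum in the parentheses is below $1/4$, by (8) and by (3) applied to $j^*$. The second is at most $1/4$, by (2) and $|J|\le k$. Applying (6) first to $j^*$ and then to $j$, we obtain

$$V(q_C)\le2\omega(B_{j^*}^{m+1})<2^{m+1}\Lambda\le4\omega(B_j^m).$$

This proves (10).

Within one group and one phase the balls of the centres are disjoint. So the sum of $cV(q_C)$ over all clusters of the group is at most $4(M+1)c\sum_pg_py_p$. For a fixed facility $p$,

$$\sum_{(c,\Lambda)}c\,g_p\le\Big(\sum_{c\le c_p}c\Big)\Big(\sum_{\Lambda\le\lambda_p}\min\{\lambda_p,k^2\Lambda\}\Big)\le2c_p\cdot4\lambda_p.$$

Here the two largest values of $\Lambda$ contribute at most $\lambda_p$ each, and the others form a geometric series with sum at most $2\lambda_p$. Together with Lemma 4(d), this gives

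$$\sum_{i\in O}f_i+\sum_{\text{clusters }C}cV(q_C)\le32(M+1)Z.\tag{11}$$

Now let $T\subseteq D$. Since $r_{j'}=q_{j'}/N_{j'}\le q_C/N_{j'}$ for $j'\in C$, Lemma 1(a) gives

$$V(r(T\cap C))\le V(q_C)\Big(1+\sum_{j'\in T\cap C}\frac1{N_{j'}}\Big).$$

The price at the reserve location of $C$ is at most $c$. The first term is therefore paid for in (11). By (5) and (4), the term of $j'$ costs at most

$$\frac{cV(q_C)}{N_{j'}}\le\frac{k^2\hat c_{j'}V(q_{j'})}{N_{j'}}\le k^2\kappa\pi_{j'}.$$

By (7) and Lemma 4(d), the distance from $j'$ to its reserve location is at most $2\cdot5^M\rho_{j'}+3\cdot5^M\rho_j\le5^{M+1}\kappa a_{j'}$. If several clusters share a location, subadditivity shows that merging them does not increase the cost. This proves the first claim.

Finally, $5^{M+1}\le25k^5$ and $\sum_jw_ja_j\le Z$. With Lemma 4(a) we get $\sum_jb_j\le(32k^4+200k^6)Z\le232k^6Z$. □

### 3.4. An O(log k)-approximation algorithm

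**Theorem 7.** *For every fixed $k\ge2$, the problem of Section 2 has a deterministic $O(\log k)$-approximation algorithm. The constant in the guarantee is absolute. On an input of length $\ell$, the running time and the number of oracle calls are $\ell^{O(k)}$.*

**Proof.** We first find a point to which Lemma 6 applies. For a number $Z_0$, run the ellipsoid method [9] on (P) with the constraint $Z\le Z_0$. Whenever a query point satisfies these constraints, compute its clusters. If it violates one of its cluster inequalities, return that inequality as a separating hyperplane. Otherwise stop.

Every cluster inequality has polynomial encoding length, independently of the query point, because $N_j\le N_{pj}$ for some facility $p$. Hence, in polynomial time, the method either stops at a suitable point or produces an infeasible system of constraints and cluster inequalities. By Lemma 5, the second outcome is impossible when $Z_0\ge2\,\mathrm{OPT}$.

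Start with $Z_0=(\min_ic_i)V(r_j)\le\mathrm{OPT}$ for an arbitrary $j$, and double $Z_0$ until the method succeeds. After polynomially many doublings we have a point with $Z\le4\,\mathrm{OPT}$ that satisfies all of its own cluster inequalities.

Perform $\gamma$ independent sampling rounds from this point. Assign each demand point that lies in a sampled set to the location of one such set. Assign the set $T$ of remaining points to their reserve locations. Removing duplicates and merging sets at a common location do not increase the cost. By Lemma 6, the solution costs at most

$$\Phi=(\text{total cost of the sampled sets})+32(M+1)Z+\sum_{j\in T}b_j.$$

Lemmas 3 and 6 give

$$E\Phi\le\big(2\gamma+32(M+1)+232k^6e^{-\gamma}\big)Z\le(2\gamma+32M+33)Z.$$

The random choices, one for each round and location, are independent and have polynomial support. Given some of them, the conditional probability of $j\in T$ is an explicit product, so the conditional expectation of $\Phi$ can be computed. The method of conditional expectations therefore finds choices with $\Phi\le E\Phi$.

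Accounting for the rounding of the prices, the guarantee is $8(2\gamma+32M+33)=O(\log k)$. □

## 4. Lower bounds

Both constructions in this section have $f_i=0$ and $c_i=1$, and define $V$ in the same way. There is a collection of *kits*, each with a positive cost and a set of attributes that it *provides*. The value $V(x)$ is the least cost of a set of kits that provides every attribute in the support of $x$. Such a function is non-decreasing and subadditive. For a given solution, we fix a cheapest such set at each location and say that the location *holds* copies of these kits. Unused attributes can always be added, so each construction extends to all larger $k$.

### 4.1. The configuration LP

The configuration LP has a variable $y_{iS}\ge0$ for every location $i$ and non-empty set $S\subseteq D$. Its objective coefficient is the cost of serving $S$ at $i$. The constraints are $\sum_i\sum_{S\ni j}y_{iS}=1$ for every $j$, and $\sum_Sy_{iS}\le1$ for every $i$. This is the type of relaxation rounded in [1]. The next theorem shows that Theorem 7 cannot be proved by comparison with its value.

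**Theorem 8.** *The configuration LP has integrality gap $\Omega(\log^2k/\log\log k)$, even when all $f_i=0$ and all $c_i=1$.*

**Proof.** Let $L\ge2$, $m=2L\lceil\log_2L\rceil$ and $b=Lm$, and write $[b]=\{1,\dots,b\}$. Regard the strings $s\in[b]^L$ as the leaves of a $b$-ary tree, and place four locations at each leaf. Distinct leaves whose longest common prefix has length $h$ are at distance $\Gamma^{-h}$, where $\Gamma$ is a sufficiently large square.

The kits are the triples $(s,e,a)\in[b]^L\times[b]\times[m]$, each of cost $1$. A *team* of level $h\in[L]$ consists of the $bm$ kits obtained by fixing $e$ and all coordinates of $s$ other than $s_h$. Its *node* is the prefix $s_1\dots s_{h-1}$. There are $b^L$ teams at each level, and every kit belongs to one team at each level.

An attribute is a triple $(G,A,\beta)$, where $G$ is a team, $A\subset[m]$ has size $m/2$, and $\beta\in[b]$. If $G$ has level $h$, this attribute is provided by the kits $(s,e,a)\in G$ with $a\in A$ and $s_h\ne\beta$. The number of attributes is at most $Lb^{L+1}2^m=2^{O(L\log L)}$.

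For each such $G$ and $A$, and each $Y\subset[b]$ of size $b/2$, create a demand point $(G,A,Y)$. Its vector is the indicator of $\{(G,A,\beta):\beta\in Y\}$. Place it at a leaf below the node of $G$, with weight $\Gamma^{h-3/2}$. Its transportation cost is at most $\Gamma^{-1/2}$ to any location below that node, and at least $\Gamma^{1/2}$ to any other location.

*A fractional solution.* For each kit, let $S$ be the set of demand points all of whose attributes it provides. Add $1/(bm)$ to $y_{iS}$ for each of the four locations $i$ at the leaf of the kit. Every location receives total value $1$. Every demand point belongs to the sets of exactly $bm/4$ kits, all below the node of its team. So this solution is feasible, and for large $\Gamma$ it costs at most $4b^L+1$.

*Integer solutions.* For large $\Gamma$, an optimal solution serves each demand point below the node of its team. Let $Q$ be the total number of kit copies that it holds. A copy of $(s,e,a)$ held at leaf $s'$ is *foreign at level $h$* if $h$ is the first coordinate in which $s$ and $s'$ differ. A copy is foreign at no more than one level.

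Consider a team $G$ of level $h$. Let $Y_0\subseteq[b]$ index the children of its node below which some copy of a kit of $G$ is held. If $|Y_0|>b/2$, then the solution holds more than $b/2$ copies of kits of $G$.

Otherwise choose $Y\supseteq Y_0$ of size $b/2$. For any $A$, the point $(G,A,Y)$ is served at a location that holds a kit of $G$, and hence below a child $\beta\in Y$. That location holds a kit that provides $(G,A,\beta)$. This copy is foreign at level $h$ and has $a\in A$. Since this holds for every $A$ of size $m/2$, more than $m/2$ copies of kits of $G$ are foreign at level $h$.

At most $2LQ/b$ teams are of the first kind, and at most $2Q/m$ are of the second. Thus $Lb^L\le4Q/m$, and the gap is at least $Lm/20=\Omega(L^2\log L)$. Taking the largest $L$ that needs at most $k$ attributes proves the theorem. □

### 4.2. Hardness for a fixed number of attributes

We use the following consequence of the parallel repetition theorem [19], applied to the regular satisfiability instances of Feige [7]. A *projection game* consists of a bipartite graph $(U\cup W,E)$, a label set $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for each edge. A labelling $\sigma$ satisfies the edge $e=(u,w)$ if $\phi_e(\sigma(u))=\sigma(w)$. For every $\delta\in(0,1/2)$ it is NP-hard to distinguish games in which all edges can be satisfied from games in which at most a fraction $\delta$ can. This holds with all degrees in $U$ equal to some $\Delta_U$ and all degrees in $W$ equal to some $\Delta_W$. The numbers $\Delta_U$, $\Delta_W$ and $|\Sigma|$ depend only on $\delta$ and are at most $\delta^{-O(1)}$.

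The reduction below combines the set cover reduction of Lund and Yannakakis [14] with a graph metric, in the spirit of [10]. A bound of the same order is proved in [6] for value oracle algorithms. In our terms, that bound concerns $k=n$ rather than fixed $k$.

**Theorem 9.** *There is an $\varepsilon_0>0$ such that, for every sufficiently large fixed $k$, there is a fixed function $V$ for which approximation within a factor $\varepsilon_0\log\log k$ is NP-hard. This holds even when all $f_i=0$ and all $c_i=1$.*

**Proof.** Let $t\ge2$ be an integer, $\delta=1/t^2$ and $R=t2^{t+1}$. Colour the vertices of the game so that distinct vertices at distance at most $2R+2$ have distinct colours, using separate colours for the two sides. The greedy algorithm needs only $t^{O(R)}$ colours.

An attribute is a tuple $(\alpha,\beta,\phi,X)$. Here $\alpha$ and $\beta$ are colours for $U$ and $W$ respectively, $\phi:\Sigma\to\Sigma$, and $X\subseteq\Sigma$. For each label $a$ there are two kinds of kit:

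- the kit $(\alpha,a)$ costs $\Delta_U$ and provides the attributes with first entry $\alpha$ and $\phi(a)\in X$;
- the kit $(\beta,a)$ costs $\Delta_W$ and provides the attributes with second entry $\beta$ and $a\notin X$.

The resulting function $V$ depends only on $t$, and the number of attributes is $2^{2^{O(t)}}$.

The locations are the vertices, with the graph distance truncated at $R+1$. For every edge $e=(u,w)$ and every $X\subseteq\Sigma$, place a demand point of weight $2^{-|\Sigma|}$ at $u$. Its vector is the unit vector of the attribute formed by the colours of $u$ and $w$, the map $\phi_e$, and $X$.

Suppose that $\sigma$ satisfies all edges. Let each vertex hold the kit given by its colour and its label. The point $(e,X)$ can be served at $u$ if $\sigma(w)\in X$, and at $w$ otherwise. The total cost is at most $3|E|$.

Now suppose that at most a fraction $\delta$ of the edges can be satisfied, and that some solution spends at most $t|E|/4$ on kits. For a vertex $v$, let $A_v$ be the set of labels of the kits with the colour of $v$ that are held within graph distance $R+1$ of $v$. Each copy counts for at most one vertex. So the average of $|A_u|+|A_w|$ over the edges is at most $t/4$, and at most a quarter of the edges have $|A_u|+|A_w|>t$.

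Give each vertex a random label from $A_v$, or any label if $A_v$ is empty. An edge with $|A_u|+|A_w|\le t$ and $\phi_e(A_u)\cap A_w\ne\emptyset$ is satisfied with probability at least $4/t^2$. Hence at most a quarter of the edges are of this kind.

For each of the remaining edges, at least a fraction $2^{-t}$ of the sets $X$ contain $A_w$ and avoid $\phi_e(A_u)$. The corresponding demand points cannot be served within distance $R$ of $u$. The transportation cost is therefore at least $R\,2^{-t}|E|/2=t|E|$.

So in the second case every solution costs at least $t|E|/4$, and the gap is at least $t/12$. The largest $t$ that needs at most $k$ attributes is $\Omega(\log\log k)$. □

## 5. Conclusions

For costs $f_i+c_iV(x)$ with a common non-decreasing subadditive function $V$, a constant performance guarantee does not require the demand to be described by a single rate. Any fixed number $k$ of additive attributes can be handled, with guarantee $O(\log k)$.

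We have not determined the best dependence on $k$, which lies between $\Omega(\log\log k)$ and $O(\log k)$ unless P = NP. The constant in Theorem 7 is in the hundreds, and we have not tried to optimize it. Small constants for the examples of Section 2 would be of interest, as would an algorithm with the same guarantee whose running time is polynomial in $k$ for a natural class of functions $V$.

## Appendix A

The following lemma is a covering form of the primal-dual method of Jain and Vazirani [12]. It uses the ordered pruning employed for priorities and service installation costs in [16,20]. We include the proof for completeness.

**Lemma 10.** *Give each $j\in D$ a radius $R_j\ge0$ and a threshold $\hat c_j$, and let $E_j=\{i\in F:d(i,j)\le R_j,\ c_i\le\hat c_j\}$. Suppose that $\bar z\ge0$ satisfies $\sum_{i\in E_j}\bar z_i\ge1$ for all $j$. Then one can find in polynomial time a set $O\subseteq F$ with $\sum_{i\in O}f_i\le\sum_if_i\bar z_i$, such that every $j$ has a location in $O$ with price at most $\hat c_j$ and distance at most $3R_j$.*

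**Proof.** Start with $\alpha_j=0$ for all $j$. Call $i$ *tight* if $\sum_{j:\,i\in E_j}\alpha_j=f_i$. Process the demand points in non-decreasing order of $R_j$. For each $j$, raise $\alpha_j$ by the least amount that makes some location in $E_j$ tight, and call one such location the *witness* of $j$. The sum at any location $i$ never exceeds $f_i$, so

$$\sum_j\alpha_j\le\sum_j\alpha_j\sum_{i\in E_j}\bar z_i\le\sum_if_i\bar z_i.$$

Two tight locations *conflict* if both lie in $E_{j'}$ for some $j'$ with $\alpha_{j'}>0$. Scan the tight locations in non-decreasing order of price, and add each to $O$ unless it conflicts with one already added. Each positive $\alpha_j$ contributes to at most one member of $O$. Hence $\sum_{i\in O}f_i\le\sum_j\alpha_j$.

Let $i$ be the witness of $j$. If $i\in O$, we are done. Otherwise $i$ conflicts, through some $j'$, with a location $i'\in O$ that has $c_{i'}\le c_i\le\hat c_j$. Since $i$ was tight once $j$ had been processed and $\alpha_{j'}>0$, the point $j'$ was processed no later than $j$. Thus $R_{j'}\le R_j$, and $d(i',j)\le R_j+2R_{j'}\le3R_j$. □

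## References

[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat, A. Tinguely, An O(log log n)-approximation for submodular facility location, in: Proc. ICALP 2024; arXiv:2211.05474.

[2] H.-C. An, M. Singh, O. Svensson, LP-based algorithms for capacitated facility location, SIAM J. Comput. 46 (2017) 272–306.

[3] A. Atamtürk, G. Berenguer, Z.-J. Shen, A conic integer programming approach to stochastic joint location-inventory problems, Oper. Res. 60 (2012) 366–381.

[4] B. Awerbuch, D. Peleg, Sparse partitions, in: Proc. FOCS 1990, pp. 503–513.

[5] R.D. Carr, L.K. Fleischer, V.J. Leung, C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: Proc. SODA 2000, pp. 106–115.

[6] A.N. Elmachtoub, B. Natura, M. Neuwohner, Settling the approximability of submodular facility location, arXiv:2610.18828, 2026.

[7] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

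[8] A.F. Gabor, J.C.W. van Ommeren, Approximation algorithms for facility location problems with a special class of subadditive cost functions, Theoret. Comput. Sci. 363 (2006) 289–300.

[9] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[10] S. Guha, S. Khuller, Greedy strikes back: improved facility location algorithms, J. Algorithms 31 (1999) 228–248.

[11] M. Hajiaghayi, M. Mahdian, V. Mirrokni, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[12] K. Jain, V.V. Vazirani, Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation, J. ACM 48 (2001) 274–296.

[13] Y. Li, J. Shu, X. Wang, N. Xiu, D. Xu, J. Zhang, Approximation algorithms for integrated distribution network design problems, INFORMS J. Comput. 25 (2013) 572–584.

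[14] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

[15] T.L. Magnanti, D. Stratila, Separable concave optimization approximately equals piecewise-linear optimization, arXiv:1201.3148, 2012.

[16] M. Mahdian, Facility location and the analysis of algorithms through factor-revealing programs, Ph.D. Thesis, MIT, 2004.

[17] J. Pach, G. Tardos, Tight lower bounds for the size of epsilon-nets, J. Amer. Math. Soc. 26 (2013) 645–658.

[18] R. Ravi, A. Sinha, Multicommodity facility location, in: Proc. SODA 2004, pp. 342–349.

[19] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[20] D.B. Shmoys, C. Swamy, R. Levi, Facility location with service installation costs, in: Proc. SODA 2004, pp. 1088–1097.

[21] D.B. Shmoys, É. Tardos, K. Aardal, Approximation algorithms for facility location problems, in: Proc. STOC 1997, pp. 265–274.

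[22] Z. Svitkina, É. Tardos, Facility location with hierarchical facility costs, ACM Trans. Algorithms 6 (2) (2010).
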